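\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Learning Smoothed Neural Networks When Only the Noise Is Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daniely, Srebro and Vardi showed that depth-$3$ ReLU networks stay hard to learn under the Gaussian distribution after random noise is added to their parameters. Their proof hides a secret in the unperturbed network. We ask what happens when this network is given to the learner, and show that the noise alone can create hardness. There is an explicit depth-$3$ network, computing the zero function, whose random perturbation is hard to learn under the Gaussian distribution. This holds for arbitrarily small inverse-polynomial noise, under the same assumption on local pseudorandom generators.
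We then show that polynomially finer information makes the problem easy. Every smoothed ReLU network of constant depth can be learned in polynomial time, under any subgaussian input distribution and with noisy labels, from an inverse-polynomial approximation of its parameters. The required precision depends only polylogarithmically on the target error. Without smoothing, such an approximation does not help.
\end{abstract}

\section{Introduction}

Learning neural networks is hard in the worst case, and smoothed analysis \cite{ST04} is a standard way to test whether the hard instances are fragile. An adversary chooses parameters $\theta$, Gaussian noise $\xi$ is added to them, and the learner sees examples labeled by the network $N_{\theta+\xi}$. For one hidden layer and Gaussian inputs, this leads to efficient algorithms \cite{ATV21}. Daniely, Srebro and Vardi \cite{DSV23} proved that it does not at depth $3$, assuming local pseudorandom generators (PRGs) with polynomial stretch.\footnote{Here, as in \cite{DSV23}, the output neuron has a ReLU activation.}

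A smoothed network has two unknown parts: the \emph{center} $\theta$ and the noise $\xi$. In \cite{DSV23} the hardness comes from the center. The seed of the PRG is written into $\theta$, and the work lies in showing that the noise does not expose it. This leaves the role of the other part open:
\begin{quote}
\emph{Can a smoothed network be learned efficiently if the learner is given the unperturbed network, so that only the noise is unknown?}
\end{quote}
One might expect so. The adversary has nothing left to hide, the parameters are independent with known distributions, and the learner starts very close to the target, as in fine-tuning.

We show that the answer is negative, at the same depth and under the same assumption as in \cite{DSV23}. We construct an explicit center that computes the zero function. After it is perturbed, no efficient algorithm improves on the loss of the zero predictor by a constant factor larger than $2$. The center has many identical neurons, and the way in which the noise breaks their symmetry serves as the seed of the PRG.

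Knowing the center means knowing the target's parameters up to the noise level $\tau$. This raises a second question:
\begin{quote}
\emph{Can a smoothed network be learned efficiently if its parameters are known up to an error that is polynomially smaller than the noise?}
\end{quote}
Without smoothing, no inverse-polynomial approximation helps, because a hard network can be scaled down until all its parameters are below the approximation error. We show that with smoothing the answer is positive. This holds at every constant depth, for every center, and for every input distribution with subgaussian coordinates. In particular, it covers both our hard networks and those of \cite{DSV23}. Up to polynomial factors, then, the noise level is the precision at which knowledge of the parameters makes learning easy.

\subsection*{Related work}

\paragraph{Hardness of learning neural networks.}
Daniely and Vardi \cite{DV21} derived hardness of learning depth-$3$ networks with Gaussian inputs from local PRGs. Chen et al.\ \cite{CGKM22} removed the output activation under the Learning with Rounding assumption, and Li, Zadik and Zampetakis \cite{LZZ24} treated one hidden layer with noisy labels. These are worst-case results. The work closest to ours is \cite{DSV23}, whose depth-$3$ theorem follows from Theorem~\ref{thm:hard}. Smoothed hardness has also been shown for exact verification of networks \cite{Sol26}.

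For random weights, \cite{DV20} proved hardness when the input distribution may depend on the weights, and \cite{DGKP19,AAK21} proved statistical-query lower bounds at growing depth. In the other direction, constant-depth networks with centered Gaussian weights can be learned to any constant accuracy in polynomial time \cite{DSV23b}. We are not aware of an earlier hardness result against all efficient algorithms in which the depth is constant, the inputs are Gaussian, and the parameters are independent with known distributions.

\paragraph{Learning near a known network.}
Local convergence results, such as \cite{ZSJBD17,ZGJ21}, concern one hidden layer and Gaussian inputs. Dayi and Chen \cite{DC24} learn rank-one perturbations of a known two-layer network, also with Gaussian inputs. Linearization in the parameters \cite{JGH18} applies at any depth, but it leaves an error that depends on the distance to the target. Guaranteeing loss $\epsilon$ in this way requires a starting point within distance $\mathrm{poly}(\epsilon)$.

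Our algorithm writes a network as a sum over paths. Stock and Gribonval \cite{SG23} and Bona-Pellissier, Malgouyres and Bachoc \cite{BMB22} used this representation to study local identifiability, in a neighborhood small enough that the activation patterns of the sample do not change. In our setting the sample is large compared with the inverse radius, so many patterns do change, and finding them is the main task.

\section{Preliminaries}

\subsection{Notation}
We write $[n]=\{1,\ldots,n\}$ and $[t]_+=\max\{0,t\}$, and $\one[\cdot]$ is an indicator. For a positive definite matrix $M$, let $\|v\|_M=\sqrt{v^\top Mv}$. Logarithms are natural. An event has \emph{overwhelming probability} if it fails with probability $d^{-\omega(1)}$, where $d$ is the input dimension. Algorithms compute with real numbers and can sample Gaussians. A running time bound for a learner also applies to evaluating its hypothesis.

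\subsection{Local pseudorandom generators}
Let $P:\{0,1\}^k\to\{0,1\}$. Draw independent hyperedges $E_1,\ldots,E_m$, each a uniform ordered $k$-tuple of distinct elements of $[\nu]$. Goldreich's generator \cite{Gol00} maps a seed $\sigma\in\{0,1\}^\nu$ to the bits $y_i=P(\sigma_{E_i})$. A \emph{challenge} is a list $(E_i,y_i)_{i\le m}$. It is \emph{pseudorandom} if the $y_i$ are generated from a uniform seed, and \emph{random} if they are independent uniform bits. We use the assumption of \cite{DV21,DSV23}.

\begin{assumption}\label{ass}
For each constant $s>1$ there is a predicate $P$ of constant arity such that no probabilistic polynomial-time algorithm distinguishes pseudorandom from random challenges of length $\nu^s$ with advantage greater than $1/3$.
\end{assumption}

\subsection{Neural networks}
A network of depth $L$ is a composition of $L$ fully connected layers $h\mapsto[Wh+b]_+$, the last of which has one neuron. We collect all weights and biases in $\theta\in\R^p$, and denote the computed function by $N_\theta:\R^d\to\R$. The parameters are \emph{$B$-bounded} if $\|\theta\|_\infty\le B$. All layers have width at most $d$, which can be arranged by padding the input. The \emph{preactivation} of a neuron is its value before the ReLU.

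\subsection{Smoothed analysis with side information}

\begin{definition}[Smoothed parameters \cite{DSV23}]
A center $\theta\in\R^p$, a noise level $\tau>0$ and a distribution $\cd$ on $\R^d$ are fixed. Then $\hat\theta=\theta+\xi$ is drawn, with $\xi\sim\cn(0,\tau^2I_p)$. The learner receives independent examples $(x,N_{\hat\theta}(x))$ with $x\sim\cd$. It may return any hypothesis $h$, and its loss is $\E_{x\sim\cd}(h(x)-N_{\hat\theta}(x))^2$.
\end{definition}

\begin{definition}[Side information]
A learner has a \emph{known center} if it also receives $\theta$. It has a \emph{$\rho$-hint} if it instead receives the architecture and a vector $\theta'$ with $\|\theta'-\hat\theta\|_\infty\le\rho$. The hint may be chosen adversarially after $\hat\theta$ is drawn.
\end{definition}

We call $\cd$ \emph{$B$-subgaussian} if $\Pr[|x_i|>Bt]\le2e^{-t^2/2}$ for every coordinate $i$ and every $t\ge0$. For $B\ge1$, this includes the standard Gaussian and all distributions on $[-B,B]^d$. Labels are \emph{$B$-noisy} if $y=N_{\hat\theta}(x)+e$, where $\E[e\mid x]=0$ and $\E[e^2\mid x]\le B^2$.

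\section{Results}

Our first result is that a known center does not make learning easy.

\begin{theorem}\label{thm:hard}
Fix a rational $a\ge1/2$, and let $\tau=d^{-a}$ and $\cd=\cn(0,I_d)$. For all large $d$ there is an explicit $(\log d)$-bounded center $\theta_d$ of depth $3$, with $N_{\theta_d}\equiv0$, such that the following hold for $\hat\theta=\theta_d+\xi$.
\begin{enumerate}
\item With probability $1-o(1)$, we have $\E_xN_{\hat\theta}(x)^2\ge\tau^2$.
\item Let $\epsilon<1/2$ and $\alpha>0$ be constants. Under Assumption~\ref{ass}, no $\mathrm{poly}(d)$-time learner with known center and noiseless labels achieves, for all large $d$,
\begin{equation}\label{eq:success}
\E_x\big(h(x)-N_{\hat\theta}(x)\big)^2\le\epsilon\cdot\E_xN_{\hat\theta}(x)^2
\end{equation}
with probability at least $\alpha$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:hard}. The center depends neither on the learner nor on the predicates in Assumption~\ref{ass}. The two items together rule out loss $\tau^2/4$, so they imply the depth-$3$ theorem of \cite{DSV23}. Since $\theta_d$ is a $(\tau\log d)$-hint with overwhelming probability, they also rule out learning from such hints. Polynomially better hints always suffice.

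\begin{theorem}\label{thm:easy}
For every $L$ there are a constant $C_L$ and an algorithm with the following guarantee. Let $d\ge2$, $B\ge1$ and $\tau,\epsilon,\delta\in(0,1/2]$, and set
\[
\rho=\tau\cdot\left(\frac{\delta}{dB\log\frac1{\epsilon\tau}}\right)^{C_L}.
\]
Let $\theta$ be any $B$-bounded center of depth $L$, let $\cd$ be any $B$-subgaussian distribution, and let the labels be $B$-noisy. With probability at least $1-\delta$ over $\xi$ and the examples, the algorithm returns, for every $\rho$-hint, a hypothesis with loss at most $\epsilon$. It runs in time $\mathrm{poly}(d,B,1/\tau,1/\epsilon,1/\delta)$, and is given neither $\theta$ nor $\cd$.
\end{theorem}

Smoothing is necessary here. Multiplying all weights of a depth-$3$ network by $\gamma>0$, and the biases in layer $\ell$ by $\gamma^\ell$, multiplies its output by $\gamma^3$. For any inverse-polynomial $\rho$, an inverse-polynomial $\gamma$ makes the zero vector a $\rho$-hint for the hard networks of \cite{DV21}. Thus, under Assumption~\ref{ass}, learning from a hint is hard in the worst case and easy after smoothing.

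We prove Theorem~\ref{thm:easy} in Appendix~\ref{app:easy}. The idea is as follows. On most inputs the hint determines which neurons are active, and there the network is linear in known features, one for each path. The remaining inputs may have probability far above $\epsilon$, so they cannot be ignored. Using the randomness of the biases, we show that linear regression on inputs of the first kind also predicts the output on inputs of the second kind, for \emph{every} activation pattern that the hint allows.

It then remains to select the right pattern. Switching a neuron on changes the predicted output by its preactivation times its influence on the output. We learn the sign of this influence, and deduce the sign of the preactivation.

The center in Theorem~\ref{thm:hard} is highly degenerate. The next corollary shows that the hardness disappears if the known center has itself been smoothed, at a polynomially larger scale.

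\begin{corollary}
In the setting of Theorem~\ref{thm:easy}, let $\tau\le1/4$ and $\tau'\le\rho/\sqrt{2\log(2p/\delta)}$. Suppose that the learner is given $\theta+\xi$, and that the target has parameters $\theta+\xi+\xi'$ for an independent $\xi'\sim\cn(0,\tau'^2I_p)$. Then loss $\epsilon$ can be achieved in polynomial time with probability at least $1-2\delta$.
\end{corollary}

Indeed, the target is a smoothed network with noise level $\sqrt{\tau^2+\tau'^2}\in[\tau,1/2]$, and $\theta+\xi$ is a $\rho$-hint for it with probability at least $1-\delta$.

\section{Proof of Theorem~\ref{thm:hard}}\label{sec:hard}

From \cite{DV21} we take the encoding of a hyperedge by Gaussian variables that exceed a high threshold. From \cite{DSV23} we take the way of simulating labels: the neurons that depend on the seed are either all inactive, or they force the output to zero.

The new step is to make the seed a relabeling of neurons, so that different seeds give the same distribution over functions. For this, the first-layer weights will be pure noise. Two difficulties follow. Each random direction is seen by only one neuron, so the first layer cannot round it to a bit as in \cite{DSV23}. Also, the directions are not orthogonal, so the encoded hyperedge is not uniform. We handle the first with a validity test in the second layer, and the second by resampling.

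Throughout, $d$ is large, $n=2\lfloor d^{1/20}\rfloor$ and $\lambda=\tau\sqrt d\le1$. Let $c\le\sqrt{2\log n}$ be the number that a standard Gaussian exceeds with probability $1/n$.

\subsection{Defining the center}

To make the center independent of the PRG, we combine all small predicates, in the spirit of Levin's universal one-way function \cite{Lev87}. Let $r$ be the largest integer such that $q:=r2^{2^r}\le\log\log n$. Split $q$ bits into one block of $r$ bits for each predicate of arity $r$. Let $Q:\{0,1\}^q\to\{0,1\}$ be the XOR of all these predicates, each applied to its own block.

One of the predicates is a single bit, so $Q$ equals $1$ on half of its inputs. Also, $r\to\infty$. Hence, for any fixed $P$ of arity $k$ and all large $d$, we can number the coordinates so that
\begin{equation}\label{eq:Q}
Q(b)=P(b_1,\ldots,b_k)\oplus Q'(b_{k+1},\ldots,b_q)
\end{equation}
for some predicate $Q'$.

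A \emph{coloring} is an array $\chi\in\{0,1\}^{q\times n}$. It is \emph{balanced} if every row has $n/2$ ones. For $S=(i_1,\ldots,i_q)\in[n]^q$, let $\chi_S=(\chi_{1,i_1},\ldots,\chi_{q,i_q})$, and let $e_S\in\{0,1\}^{q\times n}$ have ones exactly at the positions $(j,i_j)$. For $u\in[0,\infty)^{q\times n}$ and $b\in\{0,1\}^q$, define
\begin{align*}
G(u)&=\frac18-\sum_{j,i}\mathrm{dist}(u_{j,i},\{0,1\})-\sum_j\Big|\sum_iu_{j,i}-1\Big|,\\
T_b(u)&=\sum_j\ \sum_{i:\,\chi_{j,i}=b_j}u_{j,i}-q+\frac12,\\
H_\chi(u)&=\Big[G(u)-\sum_{b:\,Q(b)=0}[T_b(u)]_+\Big]_+ .
\end{align*}
The function $G$ tests whether $u$ is close to some $e_S$. We have $T_b(e_S)=1/2$ if $\chi_S=b$, and $T_b(e_S)\le-1/2$ otherwise.

For $t\ge0$ we have $\mathrm{dist}(t,\{0,1\})=[t]_+-2[t-\frac12]_++2[t-1]_+$, and for all $t$ we have $|t|=[t]_++[-t]_+$. So $H_\chi$ is a depth-$2$ network with at most $n^2$ hidden neurons. We call the neurons $[T_b]_+$ the \emph{term neurons}. Only their incoming weights depend on $\chi$.

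Let $\theta_\chi$ be the following depth-$3$ network. Its first layer has $qn$ neurons, all with zero weights and bias $-c\lambda$. Its other two layers are those of $H_\chi$, with every bias multiplied by $\lambda$. The first layer outputs zero and $G(0)<0$, so $N_{\theta_\chi}\equiv0$. The parameters are $(\log d)$-bounded. The center in the theorem is $\theta_d=\theta_{\chi^0}$, where $\chi^0_{j,i}=\one[i>n/2]$.

\subsection{Analyzing the perturbed network}

Let $f_\chi=N_{\theta_\chi+\xi}/\lambda$.

\begin{lemma}\label{lem:sym}
The random function $f_\chi$ has the same distribution for every balanced $\chi$.
\end{lemma}
\begin{proof}
Choose a permutation within each row that takes $\chi^0$ to $\chi$. Apply it to the first-layer neurons, and to the triples of second-layer neurons that compute $\mathrm{dist}(u_{j,i},\{0,1\})$. The resulting permutation of the parameters takes $\theta_{\chi^0}$ to $\theta_\chi$. It preserves both the function computed by any parameter vector and the distribution of $\xi$.
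\end{proof}

Let $\xi_{j,i}\in\R^{d+1}$ be the noise in the weights and bias of first-layer neuron $(j,i)$. This neuron outputs $\lambda u_{j,i}(x)$, where
\[
g_{j,i}(x)=\ip{\xi_{j,i},(x,1)}/\lambda,\qquad u_{j,i}(x)=[g_{j,i}(x)-c]_+ .
\]
If each row $j$ has exactly one index $i_j$ with $u_{j,i_j}(x)>1/2$, set $S(x)=(i_1,\ldots,i_q)$. Otherwise set $S(x)=\bot$. Let $\lambda F(x)$ be the output of the perturbed network after the term neurons are deleted. Both $S$ and $F$ can be computed from $\xi$ without knowing $\chi$. Define
\[
Y_\chi(x)=\begin{cases}\min\{F(x),1\}\cdot Q(\chi_{S(x)})&\text{if }S(x)\ne\bot,\\0&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem:label}
For each $\chi$, with overwhelming probability over $\xi$ and $x\sim\cd$,
\[
f_\chi(x)=Y_\chi(x)\qquad\text{and}\qquad|f_\chi(x)-H_\chi(u(x))|\le1/32 .
\]
\end{lemma}
\begin{proof}
After dividing all activations by $\lambda$, the last two layers compute $H_\chi(u)$ with perturbed parameters. The noise has variance $\tau^2\le1/d$ on the weights and $\tau^2/\lambda^2=1/d$ on the biases. With overwhelming probability, all these perturbations are at most $\zeta=\log d/\sqrt d$ in absolute value, and all $u_{j,i}\le\log d$.

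The unperturbed second-layer preactivations are then at most $n^2$ in absolute value, and the noise changes each by at most $\zeta n^2$. It changes the output preactivation by at most $5\zeta n^4$, with or without the term neurons. Both changes are below $1/32$. This gives the second claim, and also $F(x)\le1$.

If $G(u)\le-1/8$, then $f_\chi(x)=F(x)=0$, and the first claim holds. Otherwise, the two sums in $G$ total less than $1/4$. Round each entry of $u$ to the nearest element of $\{0,1\}$. Each row sum of the rounded array is an integer within $1/4$ of $1$. So the rounded array is $e_S$ with $S=S(x)$, and $\|u-e_S\|_1<1/4$. Thus $T_b(u)>1/4$ for $b=\chi_S$, and $T_b(u)<-1/4$ for every other $b$.
\begin{itemize}
\item If $Q(\chi_S)=1$, every perturbed term neuron outputs zero, so $f_\chi(x)=F(x)$.
\item If $Q(\chi_S)=0$, the perturbed output preactivation is at most $\frac18-\frac14+\frac1{32}<0$, so $f_\chi(x)=0$.\qedhere
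\end{itemize}
\end{proof}

Lemma~\ref{lem:mass} shows that for balanced $\chi$, with probability $1-o(1)$ over $\xi$,
\begin{equation}\label{eq:mass}
\E_xf_\chi^2\ge1/n\qquad\text{and}\qquad\E_x\big[f_\chi^2\,\one[f_\chi>1]\big]\le n^{-3}.
\end{equation}
Since $\lambda^2/n\ge\tau^2$, this proves the first item of the theorem.

\subsection{Stating the algorithm $\ca$}

Suppose that a learner $\cl$ violates the second item. Let $t\ge5$ be an integer such that $\cl$ runs in time $n^t$. We enforce this bound on all inputs, using the value $0$ when it is exceeded. Apply Assumption~\ref{ass} with $s=3t+3$ to obtain a predicate $P$ of arity $k$. Fix an integer $C$ with $k2^{1-C}\le1/10$.

We construct a distinguisher $\ca$. Given a challenge with seed length $\nu$, it sets $n=2\lfloor\nu/(2Ck)\rfloor$ and $d=(n/2)^{20}$, and numbers the rows so that \eqref{eq:Q} holds.

\paragraph{Windows.}
Split the first $Ckn$ seed positions into $k$ segments of length $Cn$. A \emph{window choice} $W=(W_1,\ldots,W_k)$ consists of $n$ consecutive positions in each segment. Together with a seed, it defines a coloring $\chi$: row $j\le k$ is the seed restricted to $W_j$, and the other rows are those of $\chi^0$.

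For each of the at most $(Cn)^k$ window choices, $\ca$ keeps the hyperedges that lie in $W_1\times\cdots\times W_k$, and views them as elements of $[n]^k$. These are independent and uniform. Each hyperedge is kept with probability $\Omega(1)$, so with overwhelming probability at least $2n^{3t+2}$ are kept for every $W$. If not, $\ca$ returns $0$.

For each $W$, it splits $2n^{3t+2}$ kept hyperedges into \emph{batches} of size $T=n^{2t+1}$, and runs $n$ \emph{trials}. Each trial draws a fresh $\xi$ and uses $2n^t$ fresh batches.

\paragraph{The examples oracle.}
A trial turns a batch $(E_i,y_i)_{i\le T}$ into one example, by a form of importance resampling. For an input $x$, let $\tilde S(x)\in[n]^k$ be the first $k$ entries of $S(x)$, or a fresh uniform tuple if $S(x)=\bot$. The oracle repeatedly draws $x\sim\cd$ and a uniform $i\in[T]$, until $\tilde S(x)=E_i$. If this does not happen within $n^{k+1}$ rounds, the trial rejects.

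If $S(x)=\bot$, the oracle returns $(x,0)$. If $S(x)=(i_1,\ldots,i_q)$, it returns $(x,Y)$ with
\[
Y=\min\{F(x),1\}\cdot\Big(y_i\oplus Q'\big(\chi^0_{k+1,i_{k+1}},\ldots,\chi^0_{q,i_q}\big)\Big).
\]

\paragraph{The test.}
The trial runs $\cl$ on $\theta_d$ and the first $n^t$ examples, with labels multiplied by $\lambda$. Let $\bar h$ be the returned hypothesis, divided by $\lambda$ and clipped to $[0,1]$. The trial accepts if the average of
\begin{equation}\label{eq:stat}
(\bar h(x)-Y)^2-Y^2/2
\end{equation}
over the other $n^t$ examples is at most $-n^{-2}$. Finally, $\ca$ returns $1$ if some trial accepts, and $0$ otherwise.

\subsection{Analyzing the algorithm $\ca$}

Since $k$ and $t$ are constants, $\ca$ runs in polynomial time.

\paragraph{Random challenges.}
Consider one trial, and condition on everything except the bits $y_i$ in its test batches. This fixes $\bar h$ and the test inputs. The test labels are independent, and each is uniform on $\{0,v\}$ for some fixed $v\in[0,1]$. The expectation of \eqref{eq:stat} is
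\[
\frac{\bar h^2+(\bar h-v)^2}2-\frac{v^2}4=\Big(\bar h-\frac v2\Big)^2\ge0 .
\]
By Hoeffding's inequality, the trial accepts with probability $\exp(-\Omega(n^{t-4}))$. There are polynomially many trials, so $\ca$ returns $1$ with probability $o(1)$.

\paragraph{Pseudorandom challenges.}
Each segment contains $C$ disjoint windows. Except with probability $2^{1-C}$, one of them has at least $n/2$ ones and one has at most $n/2$. Sliding a window by one position changes the count by at most one, so some window then has exactly $n/2$ ones. Hence, with probability at least $9/10$ over the seed, some $W$ gives a balanced $\chi$. Fix such a seed and $W$, and consider a trial for $W$.

By \eqref{eq:Q}, every label returned by the oracle equals $Y_\chi(x)$. Given $\xi$, the outputs of the oracle are independent. By Lemma~\ref{lem:sample}, the total variation distance of each input from $\cd$, averaged over $\xi$, is $O(T^{-1/2})$. Replacing all the inputs by samples from $\cd$ therefore changes probabilities by $O(n^tT^{-1/2})=o(1)$. By Lemma~\ref{lem:label}, then replacing the labels by $f_\chi(x)$ changes them by another $o(1)$.

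After these replacements, Lemma~\ref{lem:sym} shows that $\cl$ faces exactly the learning problem with center $\theta_d$. So \eqref{eq:success} and \eqref{eq:mass} both hold with probability at least $\alpha-o(1)$. Write $\bar f=\min\{f_\chi,1\}$. Clipping does not increase distances, so on this event
\[
\E_x\Big[(\bar h-\bar f)^2-\frac{\bar f^2}2\Big]\le\Big(\epsilon-\frac12\Big)\E_xf_\chi^2+n^{-3}\le-2n^{-2}.
\]
With overwhelming probability all test labels equal $\bar f(x)$. By Hoeffding's inequality, the trial accepts with probability at least $\alpha-o(1)$.

The $n$ trials for $W$ are independent, so one of them accepts with probability $1-o(1)$. The advantage of $\ca$ is thus at least $9/10-o(1)$, contradicting Assumption~\ref{ass}.\qed

\section{Discussion}

Smoothing can move the complexity of learning in either direction. It turns a known network that computes zero into a hard one, and it turns learning from an accurate hint from a hard problem into an easy one.

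Several questions remain. First, we locate the critical precision only between $\tau\log d$ and $\tau/\mathrm{poly}(d,B)$, ignoring logarithms in the second bound. The degree of this polynomial grows with the depth, and we do not know whether it must. Second, we leave open learning with a known center at depth $2$, and at depth $3$ with a linear output. Finally, our algorithm is improper, and it would be interesting to know whether gradient descent started at the hint has a similar guarantee.

\appendix

\section{Remaining lemmas for the proof of Theorem~\ref{thm:hard}}

\begin{lemma}\label{lem:pair}
Let $x,x'\sim\cd$ be independent. With overwhelming probability over $(x,x')$, the following holds over the choice of $\xi$. The pairs $(g_{j,i}(x),g_{j,i}(x'))$ are independent, and each is within total variation distance $n^{-9}$ of $\cn(0,I_2)$.
\end{lemma}
\begin{proof}
The pairs use disjoint parts of $\xi$. Each is a centered Gaussian whose covariance is $1/d$ times the Gram matrix of $(x,1)$ and $(x',1)$. With overwhelming probability, this covariance is within $O(\log d/\sqrt d)=O(n^{-10}\log n)$ of $I_2$. The formula for the relative entropy of Gaussians and Pinsker's inequality give a total variation distance of the same order.
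\end{proof}

\begin{lemma}\label{lem:mass}
For balanced $\chi$, both bounds in \eqref{eq:mass} hold with probability $1-o(1)$ over $\xi$.
\end{lemma}
\begin{proof}
Let $U\subseteq\R^{q\times n}$ be the set of arrays with the following two properties. Each row $j$ has one entry, at some position $i_j$, in $[c+1,c+1+\frac1{32q}]$, and its other entries are at most $c$. Moreover, $Q(\chi_{(i_1,\ldots,i_q)})=1$. If $g(x)\in U$, then $G(u(x))\ge1/16$ and $T_b(u(x))<0$ whenever $Q(b)=0$. Hence $H_\chi(u(x))\ge1/16$.

Let $\varphi$ be the standard Gaussian density. Since $c\ge1$, we have $\varphi(c)\ge1/n$. The interval above thus has Gaussian measure at least $\varphi(c+2)/(32q)\ge e^{-2c-2}/(32qn)$. As $\chi$ and $Q$ are balanced, the Gaussian measure $p_0$ of $U$ satisfies
\[
p_0\ge\frac12\left(\frac{e^{-2c-2}}{32q}\Big(1-\frac1n\Big)^{n-1}\right)^q=n^{-o(1)}.
\]
Let $X=\Pr_x[g(x)\in U]$. By Lemma~\ref{lem:pair}, $|\E_\xi X-p_0|\le n^{-7}$ and $|\E_\xi X^2-p_0^2|\le n^{-7}$. By Chebyshev's inequality, $X\ge p_0/2$ with probability $1-o(1)$. By Markov's inequality, with probability $1-o(1)$ the inputs on which Lemma~\ref{lem:label} fails have measure at most $p_0/4$. Then $f_\chi\ge1/32$ on a set of measure at least $p_0/4$, which gives the first bound.

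Next, $f_\chi(x)$ is bounded by a fixed polynomial in $d$, $\|x\|$ and $\|\xi\|/\tau$, so $\E_{\xi,x}f_\chi^4\le\mathrm{poly}(d)$. Lemma~\ref{lem:label} gives $\Pr_{\xi,x}[f_\chi>1]=d^{-\omega(1)}$. The Cauchy--Schwarz and Markov inequalities give the second bound.
\end{proof}

\begin{lemma}\label{lem:sample}
Given $\xi$, consider the input that the oracle produces from a uniform batch, counting rejection as an additional outcome. The total variation distance of its distribution from $\cd$ has expectation $O(T^{-1/2})$ over $\xi$.
\end{lemma}
\begin{proof}
Fix $\xi$, and let $\kappa=n^k\Pr[\tilde S(x)=\tilde S(x')]$ for independent $x,x'\sim\cd$. For a measurable $A\subseteq\R^d$, define
\[
Z_A=\frac{n^k}T\sum_{i\le T}\Pr[x\in A,\ \tilde S(x)=E_i\mid E_i],\qquad Z=Z_{\R^d}.
\]
Over the batch, $\E Z_A=\cd(A)$, $\E Z=1$ and $\mathrm{Var}\,Z\le\kappa/T$.

Given the batch, each round succeeds with probability $Z/n^k$, so the oracle rejects with probability at most $e^{-nZ}$. If it does not reject, its output is in $A$ with probability $Z_A/Z$, which we take to be $0$ when $Z=0$. We have $Z_A-Z_A/Z\le|Z-1|$ and $e^{-nZ}\le e^{-n/2}+2|Z-1|$. Therefore, for every $A$,
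\[
\cd(A)-\Pr[\text{output}\in A]\le3\E|Z-1|+e^{-n/2}\le3\sqrt{\kappa/T}+e^{-n/2}.
\]

It remains to show that $\E_\xi\kappa=O(1)$. If $S(x)$ or $S(x')$ is $\bot$, a collision has probability $n^{-k}$. Otherwise, a collision requires that each row $j\le k$ have an index $i$ with $g_{j,i}(x)>c$ and $g_{j,i}(x')>c$. By Lemma~\ref{lem:pair}, this has probability at most $(n\cdot2n^{-2})^k+d^{-\omega(1)}$. Hence $\E_\xi\kappa\le2^k+2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:easy}}\label{app:easy}

The notation here is independent of Section~\ref{sec:hard}. Let $f=N_{\hat\theta}$, and set
\[
\Gamma=\frac{dB}\delta\log\frac1{\epsilon\tau}\ge4,\qquad K=\lceil\Gamma^C\rceil,
\]
where $C$ is a large constant depending on $L$. We write $\Lambda$ for any bound of the form $(C\Gamma)^{O(1)}$, where the exponent depends on $L$ but not on $C$. Its value may change from line to line. We choose $C$ so that $\Lambda/K\le\delta/100$ for all the finitely many bounds that occur. An event is \emph{likely} if it fails with probability at most $\Lambda/K$. An intersection of $\Lambda$ likely events is likely, and it suffices to show that success is likely.

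We use three standard facts.
\begin{itemize}
\item Every finite set $V\subseteq\R^D$ contains a \emph{barycentric spanner}: a linearly independent subset that expresses every vector of $V$ with coefficients in $[-1,1]$. A \emph{$2$-approximate} spanner, with coefficients in $[-2,2]$, can be computed in time $\mathrm{poly}(|V|,D)$ \cite{AK08}.
\item If a family of sets has $k$ real parameters, and membership can be decided by $t$ arithmetic operations and comparisons, then its VC dimension is $O(kt)$ \cite{GJ95}.
\item For a family of VC dimension $k$, with probability $1-\gamma$ over $m$ independent samples, every set in the family that contains no sample has measure $O((k\log m+\log(1/\gamma))/m)$ \cite{BEHW89}.
\end{itemize}

\subsection{Defining the path features and the guide network}

\paragraph{Paths.}
A \emph{pattern} $a$ assigns a bit $a_v$ to every neuron $v$, including the output neuron. Replace the ReLU of each neuron $v$ of the target by multiplication by $a_v$. Denote the resulting preactivations by $z^a_v(x)$ and the output by $f^a(x)$. Let $z_v(x)$ be the true preactivation. The \emph{true pattern} $a_v=\one[z_v(x)>0]$ gives $f^a(x)=f(x)$.

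Consider all paths that start at an input coordinate or at the bias of a neuron, and end at the output. There are $D\le(d+1)^L$ of them, and
\[
f^a(x)=\ip{\pi,\phi(x,a)}.
\]
Here the entry of $\pi$ for a path is the product of the parameters along it. The entry of $\phi(x,a)$ is the product of the bits $a_v$ along it, times the input coordinate if the path starts at one. Collecting the paths through $v$ gives
\begin{equation}\label{eq:flip}
f^{a[v\leftarrow1]}(x)-f^{a[v\leftarrow0]}(x)=\ip{\beta_v,\psi_v(a)}\cdot z_v^a(x).
\end{equation}
The vectors $\beta_v$ and $\psi_v(a)$ are indexed by the paths from $v$ to the output. They hold the product of the weights and the product of the bits after $v$, respectively. For the output neuron both equal $1$. Note that $\psi_v(a)$ depends only on bits in layers above $v$, and $z^a_v$ only on bits in layers below $v$.

\paragraph{Scales.}
For $0\le\ell\le L$ let $\Delta_\ell=\tau K^{4(\ell-L)-1}$, and for $\ell\ge1$ let $r_\ell=\Delta_\ell/K$. Thus $K\Delta_{\ell-1}=r_\ell/K^2$. A \emph{$\Delta$-cell} is an interval $[j\Delta,(j+1)\Delta)$ with $j\in\mathbb Z$. Cells at these scales are nested. We take $C_L=(C+1)(4L+2)$, so that $\rho\le\Delta_0/K$. Set
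\[
m_0=\lceil K^6/\epsilon^2\rceil,\qquad\mu=\frac{\Delta_0}{Km_0},\qquad\eta=\frac{\mu^L}3,\qquad m=\lceil K^3m_0/\eta^2\rceil .
\]
Then $m$ is polynomial in the parameters of the theorem, and $\log m\le\Lambda$.

\paragraph{The guide.}
Round every entry of the hint down to a multiple of $\Delta_0$. Let $\bar w_v$ and $\bar b_v$ be the resulting weights and bias of a neuron $v$ in layer $\ell$. Let $I_v\subseteq J_v$ be the $r_\ell$-cell and the $\Delta_\ell$-cell that contain $\bar b_v$.

The \emph{guide network} has weights $\bar w_v$, and its bias at $v$ is the left endpoint of $J_v$. Let $\tilde h^\ell(x)$ be the output of its layer $\ell$, with $\tilde h^0(x)=x$. Define
\[
t_v(x)=-\ip{\bar w_v,\tilde h^{\ell-1}(x)}.
\]
This estimates the value of the bias at which $v$ switches on for the input $x$. The coarse rounding ensures that moving a bias inside $J_v$ changes none of the functions $t_u$.

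We call $v$ \emph{undecided} at $x$ if $t_v(x)\in I_v$. A pattern $a$ is \emph{admissible} for $x$ if $a_v=1$ whenever $t_v(x)$ is to the left of $I_v$, and $a_v=0$ whenever it is to the right. Let $a^+(x)$ be the admissible pattern in which all undecided neurons are on. An input is \emph{clear} if no neuron is undecided at it. Finally, put
\[
\psi_v(x)=\psi_v(a^+(x)),\qquad g_v(x)=\ip{\beta_v,\psi_v(x)}.
\]
By \eqref{eq:flip}, $g_v(x)$ is the influence of $v$ on the output under the pattern $a^+(x)$.

\subsection{Stating the algorithm}

Draw $m$ examples $(x_i,y_i)$, and let $X_0$ consist of the first $m_0$ inputs.
\begin{enumerate}
\item \textbf{Regression.} With $\phi_i=\phi(x_i,a^+(x_i))$, compute
\[
M=I+\sum_{i:\,x_i\text{ clear}}\phi_i\phi_i^\top,\qquad\pi'=M^{-1}\sum_{i:\,x_i\text{ clear}}y_i\phi_i .
\]
Define $q_v(x,a)=\ip{\pi',\phi(x,a[v\leftarrow1])-\phi(x,a[v\leftarrow0])}$.

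\item \textbf{Influences.} For a neuron $v$ in layer $\ell$, let $X_v$ be the set of $x\in X_0$ at which $v$ is undecided and $\psi_v(x)\ne0$. Let $X'_v=\{x\in X_v:|\bar b_v-t_v(x)|\ge r_\ell/K\}$. For $x\in X'_v$, compute
\[
g'_v(x)=\frac{q_v(x,a^+(x))}{\bar b_v-t_v(x)},
\]
and abort if this is zero. Find a $2$-approximate spanner of $\{\psi_v(x)/g'_v(x):x\in X'_v\}$. Find a vector $\beta'_v$ whose inner product with each spanner vector is $1$.

\item \textbf{Prediction.} On an input $x$, start from $a=a^+(x)$. Go through the layers from first to last, and for every undecided neuron $v$ set
\[
a_v\leftarrow\one\big[q_v(x,a)\cdot\ip{\beta'_v,\psi_v(x)}>0\big].
\]
Let $h_0(x)=\ip{\pi',\phi(x,a)}$ for the final $a$. The hypothesis $h$ is $h_0$ clipped to $[0,K]$.
\end{enumerate}
For constant $L$, all steps take polynomial time.

\subsection{Analyzing the perturbed network}

It is likely that $\|\xi\|_\infty\le\tau\sqrt{2\log K}$. From now on we condition on the $\Delta_L$-cells of all entries of $\hat\theta$, and assume that they are compatible with this bound. The entries remain independent, and they are $\Lambda$-bounded. The density of each varies on its cell by a factor of at most $\exp((\sqrt{2\log K}+1)/K)\le2$. We will repeatedly use the following consequence.
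\begin{itemize}
\item[($*$)] Condition further on all entries but one, and on a subinterval containing the remaining entry. Then a subset of relative length $\gamma$ in this subinterval has probability at most $2\gamma$.
\end{itemize}

By ($*$), it is likely that no entry of $\hat\theta$ is within $\Delta_0/K$ of a multiple of $\Delta_0$. In that case every $\rho$-hint has the same rounding as $\hat\theta$. We may therefore analyze the algorithm with the rounding of $\hat\theta$ itself.

Let $R=B\sqrt{2\log(Km)}\le\Lambda$. An input falls outside the cube $[-R,R]^d$ with probability at most $2d/(Km)$. So it is likely that all $m$ inputs are in the cube. On the cube, all activations of the target and of the guide are at most $\Lambda$. We denote the target's weights and bias at $v$ by $\hat w_v$ and $\hat b_v$.

\begin{lemma}\label{lem:guide}
For every $x$ in the cube, every admissible $a$, and every $v$ in layer $\ell$,
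\[
|z^a_v(x)-(\bar b_v-t_v(x))|\le r_\ell/K^2 .
\]
\end{lemma}
\begin{proof}
Let $h^\ell$ be the output of layer $\ell$ of the target under the pattern $a$. We prove the claim by induction, together with $\|h^\ell-\tilde h^\ell\|_\infty\le3\Delta_\ell$, which is trivial for $\ell=0$. Write $s=\bar b_v-t_v(x)$. Then
\[
z^a_v-s=\ip{\hat w_v,h^{\ell-1}-\tilde h^{\ell-1}}+\ip{\hat w_v-\bar w_v,\tilde h^{\ell-1}}+\hat b_v-\bar b_v .
\]
Its absolute value is at most $\Lambda\Delta_{\ell-1}\le r_\ell/K^2$.

If $v$ is undecided then $|s|\le r_\ell$, and otherwise $a_vs=[s]_+$. Also, $|[s]_+-\tilde h^\ell_v|\le\Delta_\ell$. Hence $|a_vz^a_v-\tilde h^\ell_v|\le r_\ell/K^2+r_\ell+\Delta_\ell\le3\Delta_\ell$.
\end{proof}

\begin{lemma}\label{lem:generic}
The following are likely.
\begin{enumerate}
\item For every $x$ in the cube, the true pattern is admissible.
\item For all $x\in X_0$ and all $v$, we have $|z_v(x)|\ge\mu$.
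\item For all $x\in X_0$ and all $v$ with $\psi_v(x)\ne0$, we have $|g_v(x)|\ge\mu^{L-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By ($*$), it is likely that every $\hat b_v$ is at distance at least $2r_\ell/K$ from the endpoints of $I_v$, where $\ell$ is the layer of $v$. Then $|\bar b_v-t_v(x)|\ge r_\ell/K$ whenever $t_v(x)\notin I_v$. Suppose that the true bits below layer $\ell$ extend to an admissible pattern $a$. For $v$ in layer $\ell$ we have $z_v(x)=z^a_v(x)$. If $t_v(x)\notin I_v$, Lemma~\ref{lem:guide} shows that this has the sign of $\bar b_v-t_v(x)$. The first item follows by induction.

For the other items, fix $X_0$. The preactivation $z_v(x)$ is $\hat b_v$ plus a function of the other parameters. By ($*$), $\Pr[|z_v(x)|<\mu]\le4\mu/\Delta_L\le4/(Km_0)$. A union bound gives the second item.

For the third, condition on the $\Delta_0$-cells of all parameters, which fixes $\psi_v(x)$. If $\psi_v(x)\ne0$, then $g_v(x)$ is a nonzero homogeneous multilinear polynomial in the weights, with coefficients in $\{0,1\}$ and degree $j\le L-1$. We claim that any such polynomial $g$ satisfies $\Pr[|g|<\mu^j]\le4j/(Km_0)$.

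This is clear for $j=0$. Otherwise write $g=wg_1+g_2$, where the weight $w$ occurs in $g$ but not in $g_1$ or $g_2$. Given the other weights, if $|g_1|\ge\mu^{j-1}$, then $|g|<\mu^j$ confines $w$ to an interval of length $2\mu$. This has probability at most $4\mu/\Delta_0=4/(Km_0)$. Induction on $g_1$ proves the claim, and a union bound finishes the proof.
\end{proof}

The next lemma is the key step. It says that in every direction of the feature space, the clear inputs carry a constant fraction of the total weight of all inputs and all their admissible patterns. The proof uses a log-determinant potential, as is common for linear bandits \cite{APS11}. Define
\[
M_0=I+\sum_{i\le m}\ \sum_{a\text{ admissible for }x_i}\phi(x_i,a)\phi(x_i,a)^\top .
\]

\begin{lemma}\label{lem:gram}
It is likely that $M_0\preceq3M$.
\end{lemma}
\begin{proof}
Fix inputs $x_1,\ldots,x_m$ in the cube, and list the neurons as $v_1,\ldots,v_n$, where $n\le Ld$. Define $M_j$ like $M_0$, but using only the inputs at which none of $v_1,\ldots,v_j$ is undecided. Then $M_n=M$. It suffices to show, for each $j$, that $M_{j-1}\preceq(1+1/n)M_j$ is likely.

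Let $v=v_j$. Condition on $J_v$ and on all parameters other than $\hat b_v$. This fixes every function $t_u$, and every cell $I_u$ with $u\ne v$. It therefore fixes the set $Z$ of pairs $(i,a)$ such that none of $v_1,\ldots,v_{j-1}$ is undecided at $x_i$, and $a$ meets the admissibility conditions for $x_i$ at every neuron other than $v$. For $t\in\R$, let
\[
U(t)=\frac I2+\sum_{\substack{(i,a)\in Z\\a_v=1,\ t_v(x_i)<t}}\phi\phi^\top,\qquad
V(t)=\frac I2+\sum_{\substack{(i,a)\in Z\\a_v=0,\ t_v(x_i)\ge t}}\phi\phi^\top,
\]
where $\phi=\phi(x_i,a)$. If $I_v=[\alpha,\alpha')$, then
\[
M_{j-1}=U(\alpha')+V(\alpha),\qquad M_j=U(\alpha)+V(\alpha').
\]

In the positive semidefinite order, $U$ is nondecreasing and $V$ is nonincreasing. Their eigenvalues lie between $1/2$ and $1/2+m2^nDR^2$. So $\log\det U$ and $\log\det V$ are monotone functions whose total variation is at most $\Lambda$. Among the $K$ possible cells $I_v\subseteq J_v$, at most $\Lambda$ are such that one of these functions changes by more than $\log(1+1/n)$ between $\alpha$ and $\alpha'$. By ($*$), it is likely that $I_v$ is not one of them.

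In that case, the eigenvalues of $U(\alpha)^{-1/2}U(\alpha')U(\alpha)^{-1/2}$ are all at least $1$, and their product is at most $1+1/n$. Hence $U(\alpha')\preceq(1+1/n)U(\alpha)$. In the same way, $V(\alpha)\preceq(1+1/n)V(\alpha')$. Adding the two inequalities proves the lemma.
\end{proof}

\subsection{Analyzing the algorithm}

\begin{lemma}\label{lem:values}
It is likely that $|\ip{\pi',\phi(x,a)}-f^a(x)|\le\eta$ for all $x\in X_0$ and all $a$ admissible for $x$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:generic}, on a clear input $x_i$ in the cube the true pattern is $a^+(x_i)$. So $y_i=\ip{\pi,\phi_i}+e_i$, where $e_i$ is the label noise. Summing over the clear inputs,
\[
\|\pi'-\pi\|_M\le\|\pi\|+\Big\|\sum_ie_i\phi_i\Big\|_{M^{-1}}.
\]
The first term is at most $\Lambda$. The second has expected square at most $B^2D$, given $\hat\theta$ and the inputs. Thus it is likely that $\|\pi'-\pi\|_M^2\le4K$.

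Next, let $s_i=\sum_a\|\phi(x_i,a)\|^2_{M_0^{-1}}$, where the sum is over the patterns admissible for $x_i$. We have $\sum_{i\le m}s_i=\mathrm{tr}(M_0^{-1}(M_0-I))\le D$. Given $\hat\theta$, the $s_i$ are exchangeable, so $\E\sum_{i\le m_0}s_i\le Dm_0/m$. By Markov's inequality, it is likely that $s_i\le Km_0/m$ for all $i\le m_0$. With Lemma~\ref{lem:gram}, for $x\in X_0$ and admissible $a$,
\[
\ip{\pi'-\pi,\phi(x,a)}^2\le\|\pi'-\pi\|^2_{M_0}\,\|\phi(x,a)\|^2_{M_0^{-1}}\le\frac{12K^2m_0}m\le\eta^2 .\qedhere
\]
\end{proof}

Suppose that the conclusion of Lemma~\ref{lem:values} holds. Let $x\in X_0$, let $v$ be undecided at $x$, and let $a$ be an admissible pattern that agrees with $a^+(x)$ in the layers above $v$. Both values of $a_v$ are admissible, so \eqref{eq:flip} gives
\begin{equation}\label{eq:product}
|q_v(x,a)-g_v(x)z^a_v(x)|\le2\eta<\mu^L .
\end{equation}

\begin{lemma}\label{lem:sign}
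It is likely that $\ip{\beta'_v,\psi_v(x)}$ has the same sign as $g_v(x)$, for every $v$ and every $x\in X_v$.
\end{lemma}
\begin{proof}
Let $v$ be in layer $\ell$. Condition on $X_0$, on $I_v$, and on all parameters other than $\hat b_v$. This fixes $X_v$ and the functions $\psi_v$ and $g_v$. Choose at most $D$ inputs that give a barycentric spanner of
\[
\{\psi_v(x)/g_v(x):x\in X_v,\ g_v(x)\ne0\}.
\]
By ($*$), it is likely that $|\hat b_v-t_v(x)|\ge2r_\ell/K$ for all chosen inputs. They then all belong to $X'_v$. Assume this, along with the conclusions of Lemmas~\ref{lem:generic} and~\ref{lem:values} and that $X_0$ lies in the cube. In particular, $g_v$ does not vanish on $X_v$.

Let $x\in X'_v$. We have $\mu^L\le|g_v(x)|\mu\le|g_v(x)|r_\ell/K^2$. By \eqref{eq:product} and Lemma~\ref{lem:guide},
\[
\big|q_v(x,a^+(x))-g_v(x)(\bar b_v-t_v(x))\big|\le2|g_v(x)|r_\ell/K^2 .
\]
Since $|\bar b_v-t_v(x)|\ge r_\ell/K$, this gives $|g'_v(x)/g_v(x)-1|\le2/K$. In particular, the algorithm does not abort.

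On the spanner computed by the algorithm,
\[
|\ip{\beta'_v-\beta_v,\psi_v(x)/g'_v(x)}|=|1-g_v(x)/g'_v(x)|\le3/K .
\]
The left-hand side is therefore at most $6D/K$ on all of $X'_v$. It follows that $|\ip{\beta'_v-\beta_v,\psi_v(x)/g_v(x)}|\le12D/K$ on $X'_v$, and in particular on the inputs chosen in the first paragraph. Those inputs give a spanner for all of $X_v$. Hence, for every $x\in X_v$,
\[
\left|\frac{\ip{\beta'_v,\psi_v(x)}}{g_v(x)}-1\right|\le\frac{12D^2}K<1 .\qedhere
\]
\end{proof}

\paragraph{Accuracy on $X_0$.}
Assume all the likely events above, and let $x\in X_0$. The pattern $a$ stays admissible throughout the prediction step. Let $\ell_0$ be the last layer on which $a^+(x)$ is identically zero, or $\ell_0=0$ if there is none. The output of layer $\ell_0$ under $a$ equals its true output: it is $x$ if $\ell_0=0$, and zero otherwise.

We show by induction that all bits above layer $\ell_0$ are set correctly. For decided neurons, this holds because the true pattern is admissible. Let $v$ be undecided. Every layer above $v$ has a neuron that is on in $a^+(x)$, and the layers are fully connected. So $\psi_v(x)\ne0$, and $x\in X_v$.

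When $v$ is processed, $a$ still agrees with $a^+(x)$ in the layers above $v$, and $z^a_v(x)=z_v(x)$ by induction. Lemma~\ref{lem:generic} gives $|g_v(x)z_v(x)|\ge\mu^L$. By \eqref{eq:product}, $q_v(x,a)$ has the sign of $g_v(x)z_v(x)$. By Lemma~\ref{lem:sign}, the algorithm sets $a_v=\one[z_v(x)>0]$, as required.

Thus the final pattern satisfies $f^a(x)=f(x)$, and Lemma~\ref{lem:values} gives $|h_0(x)-f(x)|\le\eta\le\epsilon$.

\paragraph{Generalization.}
Fix $\hat\theta$, and with it the guide. Consider the sets $\{x:|h_0(x)-f(x)|>\epsilon\}$, as $\pi'$ and the vectors $\beta'_v$ range over all possible values. This family has at most $\Lambda$ real parameters. Given $x$, $f(x)$, $a^+(x)$ and the set of undecided neurons, membership is decided by $\Lambda$ arithmetic operations and comparisons. Its VC dimension is therefore at most $\Lambda$. So it is likely that every such set that misses $X_0$ has measure at most $\Lambda/m_0$.

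On the cube we have $0\le f\le K$, so clipping does not increase the error there. The complement of the cube has measure at most $\Lambda/m_0$. Hence $\Pr_x[|h(x)-f(x)|>\epsilon]\le\Lambda/m_0$.

Finally, $f(x)\le\Lambda(1+\|x\|_1)$ everywhere, which gives $(\E_x(h-f)^4)^{1/4}\le K+\Lambda\le2K$. By the Cauchy--Schwarz inequality,
\[
\E_x\big(h(x)-f(x)\big)^2\le\epsilon^2+4K^2\sqrt{\Lambda/m_0}\le\epsilon^2+\frac{4\sqrt\Lambda}K\,\epsilon\le\epsilon .
\]
This holds on a likely event, and so with probability at least $1-\delta$.\qed

\end{document}
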